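\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{fact*}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Separation Power of Equivariant Networks via Level Sets:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inputs that an equivariant architecture cannot tell apart limit the functions it can approximate. Pacini, Dong, Lepri and Santin describe these inputs by a formula that is recursive in the depth, stated for every continuous non-polynomial activation and derived from the theory of linear functional equations. In that generality the formula is false: it fails for a ReLU network with three full equivariant layers. We determine exactly the activations for which it holds on all architectures, and prove it for them using only calculus and linear algebra. They include every continuous function that is smooth and non-polynomial on some interval, such as sigmoid, GELU and ELU, and exclude piecewise polynomials. For all continuous non-polynomial activations, ReLU included, we prove the original formula for shallow and for wide networks, and a corrected formula for arbitrary networks. The idea is that both sides of the formula ask the output weights to sum to zero on level sets of the last hidden layer.
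\end{abstract}

\section{Introduction}

Equivariant networks identify some inputs by design and others as a side effect of their architecture. For graph networks, the identified pairs are usually described by the Weisfeiler--Leman (WL) test \citep{morris}. For finite groups acting by permutations, \citet{pacini} propose a general description. They turn separation into a zero locus problem, and their main theorem (Theorem~1 there, stated formally as Theorem~7) expresses the zero locus at depth $d$ through zero loci at depth $d-1$. We call this identity \emph{the recursion}; it is formula~\eqref{eq:rec} below.

Our aim is a simple proof of the recursion. No proof can cover the whole published statement, because that statement has counterexamples from depth three on. We therefore prove it for precisely those continuous non-polynomial activations for which it is true.

We first rewrite both sides of the recursion in terms of level sets (Section~\ref{sec:level}). The two sides then agree as soon as a single network distinguishes all pairs of hidden neurons that some network distinguishes, and we build such a network one layer at a time (Section~\ref{sec:char}). Next we check the hypothesis on the usual activations (Section~\ref{sec:act}) and show that width can replace it (Section~\ref{sec:width}). The ReLU counterexample is in Section~\ref{sec:relu}.

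Complete proofs are in the Appendix. The proof of the recursion consists of Appendices~\ref{app:level} and~\ref{app:char}, and it relies on no cited result.

\paragraph{Contributions.}
\textbf{(i)} We give a short proof of the recursion under a necessary and sufficient condition on the activation, and a corrected formula that needs no such condition (Theorem~\ref{th:main}).
\textbf{(ii)} We decide the condition for all activations that are smooth outside a finite set (Theorem~\ref{th:act}).
\textbf{(iii)} We prove the recursion for wide architectures with any continuous non-polynomial activation (Theorem~\ref{th:wide}).
\textbf{(iv)} We exhibit a ReLU separation problem that violates the published statement (Proposition~\ref{prop:relu}).

\section{Related Work}

The only earlier argument for the recursion that we know is that of \citet{pacini}, whose results are used in later work on universality \citep{deep}. Their Appendix~D quotes from work of Kiss that solutions of certain linear functional equations are generalized polynomials. It then shows that continuous generalized polynomials are polynomials, and extends the outcome to several bias parameters. Lemma~\ref{lem:level} takes the place of all this.

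That lemma is not new. Its main equivalence follows from Proposition~3.2 of \citet{amir}, who deduce it from the universal approximation theorem. We prove it directly by smoothing and differentiating in the weight, the device of \citet{leshno}; see also \citet{pinkus}, and \citet[Lemma~H.8]{holz} for a related Vandermonde argument.

The contrast between analytic and piecewise polynomial activations is known for message passing. One feature per node matches WL if the activation is analytic and non-polynomial \citep{amir,bravo}, whereas networks of bounded size with piecewise polynomial activations do not \citep{khalife}. The closest precedent for our induction is \citet{bravo}, who also choose one good network layer by layer and isolate zeros by Taylor expansion. Spending width on linearly independent features goes back to \citet{morris}. Our ReLU example uses the midpoint collisions of \citet[Section~4]{amir}, on two intervals at once. We have not found in the literature the failure of the recursion, or the exact condition for its validity.

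\section{The Relevance of Quantifier Order}
\label{sec:gap}

Suppose that an output coordinate vanishes at a given input for all values of the parameters. For each choice of the first $d-2$ layers, the neurons of the last hidden layer must then split into groups whose contributions cancel. The recursion says more: one splitting serves for all choices. The proof of Theorem~7 in \citet{pacini} establishes the first assertion and passes to the second when it introduces the zero loci of depth $d-1$. This moves an intersection over networks inside a union over partitions, which is not valid in general. A ReLU network can cancel in one way when its kink lies to the left of the origin, and in another when it lies to the right. Lemma~\ref{lem:generic} supplies the missing step.

\section{Preliminaries}

\subsection{Groups and Partitions}

Let $G$ be a finite group, possibly trivial. If $G$ acts on a finite set $X$, it acts on $\R^X$ by permuting coordinates. We write $\Aff_G(V,W)$ for the equivariant affine maps between two such spaces, $\one_P$ for the indicator vector of $P\subseteq X$, and $\one=\one_X$. Activations $\sigma:\R\to\R$ act on vectors entry by entry. For partitions, $\cQ\le\cP$ means that $\cQ$ refines $\cP$.

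\begin{definition}
A vector $a\in\R^X$ is \emph{balanced} on a partition $\cQ$ if $\sum_{i\in P}a_i=0$ for all $P\in\cQ$. The \emph{level partition} $\cL(U)$ of a set $U\subseteq\R^X$ puts $i$ and $j$ in the same part when $u_i=u_j$ for all $u\in U$. We write $\cL(u)$ for $\cL(\{u\})$, and call $u\in U$ \emph{generic} in $U$ if $\cL(u)=\cL(U)$.
\end{definition}

A vector balanced on $\cQ$ is balanced on every coarser partition, and is orthogonal to every vector that is constant on the parts of $\cQ$.

\begin{fact*}
A real vector space is not a finite union of proper subspaces. In particular, every linear subspace $W\subseteq\R^X$ has a generic vector: avoid those subspaces $\{w\in W\mid w_i=w_j\}$ that are proper.
\end{fact*}

\subsection{Equivariant Neural Networks}

We use the setting of \citet{pacini}. Let $M$ be a linear subspace of $\Aff_G(V,\R^X)$, and let $\lambda(M)$ be the space of linear parts of its elements. Then $M$ has \emph{null bias} if $M=\lambda(M)$, and \emph{complete bias} subordinate to a partition $\cP$ of $X$ if
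\[
M=\Big\{v\mapsto\phi(v)+\sum_{P\in\cP}y_P\one_P \;\Big|\; \phi\in\lambda(M),\ y_P\in\R\Big\}.
\]
For $i,j\in X$, put $M_{ij}=\{v\mapsto\phi(v)_i-\phi(v)_j\mid\phi\in\lambda(M)\}$. We identify linear functionals with vectors through the dot product.

\begin{definition}
An \emph{architecture} of depth $d\ge2$ is a sequence of linear subspaces $M_t\subseteq\Aff_G(\R^{X_{t-1}},\R^{X_t})$, $1\le t\le d$, where $M_t$ has complete bias subordinate to a partition $\cP_t$ for $t<d$, and $M_d$ has null bias. Its \emph{neural space} is
\[
\cN_\sigma(M_1,\dots,M_d)=\{\phi_d\circ\sigma\circ\phi_{d-1}\circ\dots\circ\sigma\circ\phi_1\mid\phi_t\in M_t\}.
\]
\end{definition}

We use the same notation for any composable sequence of spaces, with $\cN_\sigma(M_1)=M_1$. The \emph{zero locus} $\cI(\cF)$ of a family of maps is the set of their common zeros.

Fix matrices $\phi^1,\dots,\phi^r$ spanning $M_d$. We call their rows $\phi^h_k\in\R^{X_{d-1}}$ the \emph{output rows}. Let $\Psi_{h,k}$ be the set of partitions $\cQ\le\cP_{d-1}$ on which $\phi^h_k$ is balanced. The recursion is the identity
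\begin{equation}\label{eq:rec}
\cI(\cN_\sigma(M_1,\dots,M_d))=
\bigcap_{h,k}\ \bigcup_{\cQ\in\Psi_{h,k}}\ \bigcap_{\substack{P\in\cQ\\ i,j\in P}}
\cI\big(\cN_\sigma(M_1,\dots,M_{d-2},(M_{d-1})_{ij})\big).
\end{equation}

It applies to separation through the \emph{twin architecture} of \citet{pacini}. Replace each hidden map $\phi$ by $(v,v')\mapsto(\phi(v),\phi(v'))$, and each output map $\phi$, which may now have a bias, by $(v,v')\mapsto\phi(v)-\phi(v')$. The new hidden layers have complete bias, with each part joined to its copy, and the new output layer has null bias. The new zero locus is the set of pairs $(\alpha,\beta)$ that are \emph{identified}, meaning $\eta(\alpha)=\eta(\beta)$ for every original network $\eta$.

\section{Main Results}

Throughout this section, $\sigma$ is continuous and is not a polynomial.

\subsection{The Level Set Trick}
\label{sec:level}

For $a,u\in\R^n$, define a function of two real variables by
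\[
F_{a,u}(s,y)=a\cdot\sigma(su+y\one)=\sum_i a_i\,\sigma(su_i+y).
\]

\begin{lemma}\label{lem:level}
The following are equivalent:
\textup{(i)} $a$ is balanced on $\cL(u)$;
\textup{(ii)} $F_{a,u}\equiv0$;
\textup{(iii)} $\sum_i a_iu_i^k=0$ for $0\le k<n$.
\end{lemma}

Fix an architecture and an input $\beta$. For $1\le t<d$, let
\[
U_t=\{\eta(\beta)\mid\eta\in\cN_\sigma(M_1,\dots,M_t)\}\subseteq\R^{X_t}
\]
be the set of pre-activations that layer $t$ can take at $\beta$.

\begin{prop}\label{prop:sides}
The input $\beta$ belongs to
\begin{itemize}
\item[\textup{(L)}] the left side of \eqref{eq:rec} if and only if every output row is balanced on $\cL(u)$ for every $u\in U_{d-1}$;
\item[\textup{(R)}] the right side of \eqref{eq:rec} if and only if every output row is balanced on $\cL(U_{d-1})$.
\end{itemize}
Hence \eqref{eq:rec} holds whenever $U_{d-1}$ has a generic vector for each input $\beta$.
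\end{prop}

\subsection{The Characterization Theorem}
\label{sec:char}

By Lemma~\ref{lem:level}, each unbalanced vector $a$ is detected at some $(s,y)$. What matters for deep networks is whether several can be detected at the same $(s,y)$.

\begin{definition}
The activation $\sigma$ is \emph{jointly discriminatory} if, for all $n,m\ge1$ and $u,a^1,\dots,a^m\in\R^n$, the product $F_{a^1,u}\cdots F_{a^m,u}$ vanishes identically only when one of its factors does.
\end{definition}

\begin{theorem}\label{th:main}
Let $\sigma$ be continuous and non-polynomial.
\begin{itemize}
\item[\textup{(a)}] The recursion \eqref{eq:rec} holds when $d=2$. For every architecture with $d\ge3$,
\begin{equation}\label{eq:frozen}
\cI(\cN_\sigma(M_1,\dots,M_d))=
\bigcap_{\eta}\ \bigcap_{h,k}\ \bigcup_{\cQ\in\Psi_{h,k}}\ \bigcap_{\substack{P\in\cQ\\ i,j\in P}}
\cI\big((M_{d-1})_{ij}\circ\sigma\circ\eta\big),
\end{equation}
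where $\eta$ runs over $\cN_\sigma(M_1,\dots,M_{d-2})$.
\item[\textup{(b)}] If $\sigma$ is jointly discriminatory, then \eqref{eq:rec} holds for every architecture.
\item[\textup{(c)}] Otherwise, \eqref{eq:rec} fails for some architecture of depth three.
\end{itemize}
\end{theorem}

\begin{proof}[Proof outline]
The set $U_1$ is a linear space, so it has a generic vector; this gives (a). For (b), we rescale and shift a generic vector of $U_t$ so that the next layer can still make every distinction from this one vector. The values of the next layer at it form a linear space, which again has a generic vector. For (c), an alternating sum over subsets turns a vanishing product into a vanishing network.
\end{proof}

\subsection{The Role of Activations}
\label{sec:act}

An analytic activation is jointly discriminatory, because a product of nonzero analytic functions on $\R^2$ is nonzero. Much less regularity is enough.

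\begin{theorem}\label{th:act}
Let $\sigma$ be continuous and non-polynomial.
\begin{itemize}
\item[\textup{(a)}] If its restriction to some open interval is $C^\infty$ and not a polynomial, then $\sigma$ is jointly discriminatory.
\item[\textup{(b)}] If $\sigma$ is piecewise polynomial with finitely many breakpoints, then it is not.
\end{itemize}
\end{theorem}

\begin{proof}[Proof outline]
In (a), for a suitable $y$, no factor vanishes at small $s\ne0$. In (b), we take finite differences on more disjoint intervals than there are breakpoints.
\end{proof}

Thus, for $\sigma$ smooth outside a finite set, the recursion holds on all architectures if and only if $\sigma$ is not piecewise polynomial. It holds for sigmoid, $\tanh$, softplus, GELU, SiLU and ELU. It fails for ReLU, leaky ReLU and hard $\tanh$.

\subsection{The Role of Width}
\label{sec:width}

Layers with several channels are written as in \citet{deep}. We call an architecture \emph{wide} if the following hold.
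\begin{itemize}
\item For $0\le t<d$, we have $\R^{X_t}=(\R^{Y_t})^{f_t}$ for a finite $G$-set $Y_t$ and an integer $f_t\ge1$.
\item For $1\le t<d$, the space $M_t$ consists of all maps $(v_c)_c\mapsto\big(\sum_c\phi_{ec}(v_c)\big)_e$ with the $\phi_{ec}$ chosen freely in a space $L_t\subseteq\Aff_G(\R^{Y_{t-1}},\R^{Y_t})$ with complete bias.
\item For $1\le t\le d-2$, we have $f_t\ge|Y_t|$.
\end{itemize}

\begin{theorem}\label{th:wide}
The recursion \eqref{eq:rec} holds for every wide architecture and every continuous non-polynomial $\sigma$.
\end{theorem}

\begin{proof}[Proof outline]
With this many channels, every $U_t$ is a linear space.
\end{proof}

Twinning doubles each $Y_t$, so $f_t\ge2|Y_t|$ channels suffice in a separation problem.

\section{Implications on ReLU Models}
\label{sec:relu}

The failure of the recursion does not depend on unusual layer spaces. It occurs in the standard network for an unordered pair of multisets. Let $G=S_4\wr S_2$ act on $\R^{2\times4}$ by permuting each row independently and by swapping the rows. Let it act on $\R^2$ by the swap and on $\R$ trivially. Consider networks
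\begin{equation}\label{eq:arch}
\R^{2\times4}\longrightarrow\R^{2\times4}\longrightarrow\R^2\longrightarrow\R
\end{equation}
in which every layer ranges over all equivariant affine maps, and the inputs
\[
\alpha=\begin{bmatrix}-2&0&0&2\\-1&-1&1&1\end{bmatrix},
\qquad
\beta=\begin{bmatrix}-2&0&1&1\\-1&-1&0&2\end{bmatrix}.
\]

\begin{prop}\label{prop:relu}
For $\sigma=\ReLU$ and the twin of \eqref{eq:arch}, the pair $(\alpha,\beta)$ lies in the left side of \eqref{eq:rec} but not in the right side. Moreover, $\alpha$ and $\beta$ are no longer identified if $\ReLU$ is replaced by softplus, or if the first hidden layer is given a second channel.
\end{prop}

So the independence of separation power from the activation and from the width, Theorems~2 and~4 of \citet{pacini}, also needs an additional hypothesis.

\section{Limitations}

We do not prove the published statement in its full generality, since it is false. Formula~\eqref{eq:frozen} has that generality, but its outer intersection is infinite, so it is not a finite recursion. For activations covered by neither part of Theorem~\ref{th:act}, we have no test simpler than the definition. Theorem~\ref{th:main}(c) uses specially chosen layer spaces, and the recursion may still hold on a particular architecture. The bound in Theorem~\ref{th:wide} is not claimed to be optimal.

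\section{Conclusions}

The two sides of the recursion test the output rows on the level sets of each single network and on the common level sets of all networks. They agree when one network realizes the common level sets. Such a network exists at depth two, at sufficient width, and for every jointly discriminatory activation. For every other continuous non-polynomial activation, the recursion already fails on some architecture of depth three.

\appendix

\section{Main Results}

\subsection{The Level Set Trick}
\label{app:level}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
(i)$\Rightarrow$(ii). The vector $\sigma(su+y\one)$ is constant on the parts of $\cL(u)$.

(ii)$\Rightarrow$(iii). Let $\kappa_\varepsilon$ be smooth compactly supported mollifiers, so that $\sigma*\kappa_\varepsilon\to\sigma$ pointwise. By interpolation at $n$ points, a pointwise limit of polynomials of degree less than $n$ is a polynomial. Hence some $g=\sigma*\kappa_\varepsilon$ is not a polynomial of degree less than $n$, and $g^{(k)}\not\equiv0$ for $k<n$. Convolving (ii) in $y$ gives $\sum_ia_i\,g(su_i+y)=0$. Differentiating $k$ times in $s$ at $s=0$ gives $g^{(k)}(y)\sum_ia_iu_i^k=0$ for all $y$, and (iii) follows.

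(iii)$\Rightarrow$(i). We have $\sum_ia_i\,p(u_i)=0$ for every polynomial $p$ of degree less than $n$. Choose $p$ equal to $1$ at one value taken by $u$ and to $0$ at the others.
\end{proof}

Complete bias gives two properties that we use below: $U_t$ is closed under $u\mapsto su+y\one$, and $U_t$ contains $\one_P$ for each $P\in\cP_t$.

\begin{proof}[Proof of Proposition~\ref{prop:sides}]
Write $U=U_{d-1}$. The input $\beta$ lies in the left side exactly when $a\cdot\sigma(u)=0$ for all output rows $a$ and all $u\in U$. By the first property, this means $F_{a,u}\equiv0$ for all such $a$ and $u$. Lemma~\ref{lem:level} gives (L).

If $i$ and $j$ lie in one part of $\cP_{d-1}$, the bias cancels in $u_i-u_j$. So $\beta$ lies in $\cI(\cN_\sigma(M_1,\dots,M_{d-2},(M_{d-1})_{ij}))$ exactly when $i$ and $j$ lie in one part of $\cL(U)$. Also $\cL(U)\le\cP_{d-1}$, by the second property. Hence the union over $\Psi_{h,k}$ contains $\beta$ exactly when $\phi^h_k$ is balanced on some refinement of $\cL(U)$, that is, on $\cL(U)$ itself. This is (R).

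The condition in (R) implies the one in (L), because $\cL(U)\le\cL(u)$ for all $u\in U$. A generic $u$ gives the converse.
\end{proof}

\subsection{The Characterization Theorem}
\label{app:char}

\begin{lemma}\label{lem:generic}
The set $U_1$ has a generic vector. If $\sigma$ is jointly discriminatory, so does $U_t$ for every $t<d$.
\end{lemma}

\begin{proof}
The set $U_1=\{\phi(\beta)\mid\phi\in M_1\}$ is a linear space, so the Fact applies.

Suppose that $u$ is generic in $U_t$ and $t+1<d$. Consider the pairs $i,j$ that lie in one part of $\cP_{t+1}$ but in different parts of $\cL(U_{t+1})$. For each such pair there are $a^{ij}\in(M_{t+1})_{ij}$ and $u'\in U_t$ with $a^{ij}\cdot\sigma(u')\ne0$. Since $\sigma(u')$ is constant on the parts of $\cL(U_t)=\cL(u)$, the vector $a^{ij}$ is not balanced on $\cL(u)$. By Lemma~\ref{lem:level}, $F_{a^{ij},u}\not\equiv0$. As $\sigma$ is jointly discriminatory, there is a single $v=\sigma(su+y\one)$ with $a^{ij}\cdot v\ne0$ for all these pairs.

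The linear space $W=\{\phi(v)\mid\phi\in M_{t+1}\}$ is contained in $U_{t+1}$. It distinguishes all the pairs just considered. It also distinguishes indices in different parts of $\cP_{t+1}$, because it contains the indicators of these parts. Thus $\cL(W)=\cL(U_{t+1})$, and a generic vector of $W$ is generic in $U_{t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\textup{(a)} and \textup{(b)}]
Proposition~\ref{prop:sides} and Lemma~\ref{lem:generic} give (b), and the case $d=2$ of (a). For $d\ge3$, an input $\beta$ lies in $\cI(\cN_\sigma(M_1,\dots,M_d))$ exactly when $\sigma(\eta(\beta))\in\cI(\cN_\sigma(M_{d-1},M_d))$ for every $\eta\in\cN_\sigma(M_1,\dots,M_{d-2})$. Applying the case $d=2$ gives \eqref{eq:frozen}.
\end{proof}

\subsection{Necessity of the Hypothesis}

\begin{proof}[Proof of Theorem~\ref{th:main}\textup{(c)}]
Take $u,a^1,\dots,a^m\in\R^n$ such that $\prod_jF_{a^j,u}\equiv0$ while no factor vanishes identically. Let $E$ be the span of the vectors $\sigma(su+y\one)$. No $a^j$ vanishes on $E$, so by the Fact some $w\in E$ has $a^j\cdot w\ne0$ for all $j$. Replacing $a^j$ by $-a^j$ where necessary, we may assume that $a^j\cdot w>0$ for all $j$.

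Let $G$ be trivial, let $X_0=X_1=\{1,\dots,n\}$, and let $X_2$ be the set of subsets of $\{1,\dots,m\}$. Define
\begin{align*}
M_1&=\{v\mapsto sv+y\one\mid s,y\in\R\},\\
M_2&=\Big\{v\mapsto\Big(s\sum_{j\in S}a^j\cdot v+y\Big)_{S\in X_2}\;\Big|\;s,y\in\R\Big\},
\end{align*}
and let $M_3$ be spanned by the single row $c=((-1)^{|S|})_{S\in X_2}$. This is an architecture in which both bias partitions have one part. Take the input $\beta=u$.

For each $v\in\sigma(U_1)$ there is a $j$ with $a^j\cdot v=0$. Then, for $j\notin S$, the neurons $S$ and $S\cup\{j\}$ have equal values and opposite output weights. So every network vanishes at $\beta$, and $\beta$ lies in the left side of \eqref{eq:rec}.

For $S\ne\emptyset$, the functional $\sum_{j\in S}a^j$ is positive at $w$, so it does not vanish on all of $\sigma(U_1)$. Therefore $\{\emptyset\}$ is a part of $\cL(U_2)$. Since $c_\emptyset=1$, statement (R) shows that $\beta$ is not in the right side.
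\end{proof}

\subsection{The Role of Activations}

\begin{proof}[Proof of Theorem~\ref{th:act}]
(a) Let $u,a^1,\dots,a^m\in\R^n$ with each $F_{a^j,u}\not\equiv0$. On some open subinterval of the given interval, $\sigma^{(n)}$ has no zero. By Rolle's theorem, $\sigma,\sigma',\dots,\sigma^{(n-1)}$ have finitely many zeros there. Fix $y$ in the subinterval that avoids all of them. By Lemma~\ref{lem:level}, for each $j$ there is a $k<n$ with
\[
\partial_s^kF_{a^j,u}(0,y)=\sigma^{(k)}(y)\sum_ia^j_iu_i^k\ne0.
\]
Taylor's theorem at the least such $k$ shows that $F_{a^j,u}(s,y)\ne0$ for all small $s\ne0$. A small enough $s\neq 0$ therefore works for all $j$.

(b) Suppose that $\sigma$ has $b$ breakpoints and that its pieces have degree less than $D$, where $D\ge1$. Put $u=(0,1,\dots,(b+1)D)$ and
\[
F_j(s,y)=\sum_{i=0}^D(-1)^i\binom Di\,\sigma\big(s(jD+i)+y\big),\qquad 0\le j\le b.
\]
Each $F_j$ equals $F_{a^j,u}$ for some $a^j\ne0$. The entries of $u$ are distinct, so $F_j\not\equiv0$ by Lemma~\ref{lem:level}. Now fix $(s,y)$. The function $x\mapsto\sigma(sx+y)$ has at most $b$ breakpoints, so one of the $b+1$ intervals $[jD,(j+1)D]$ has none in its interior. On that interval the function is a polynomial of degree less than $D$, and its $D$-th difference $\pm F_j(s,y)$ vanishes. Hence $F_0\cdots F_b\equiv0$.
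\end{proof}

\subsection{The Role of Width}

\begin{proof}[Proof of Theorem~\ref{th:wide}]
By the Fact and Proposition~\ref{prop:sides}, it suffices to show that $U_t=W_t^{f_t}$ for a linear space $W_t\subseteq\R^{Y_t}$, for each $1\le t<d$. This holds for $t=1$, since the output channels have independent parameters.

Assume it for some $t\le d-2$. As $f_t\ge|Y_t|$, we can choose $w_1,\dots,w_{f_t}\in W_t$ such that the $\sigma(w_c)$ span the same space as $\sigma(W_t)$. Define the linear space
\[
W_{t+1}=\Big\{\sum_c\phi_c(\sigma(w_c))\;\Big|\;\phi_c\in L_{t+1}\Big\}.
\]
Feeding $(w_c)_c\in U_t$ forward shows that $W_{t+1}^{f_{t+1}}\subseteq U_{t+1}$. Conversely, $W_{t+1}$ contains the biases of $L_{t+1}$. It also contains $\chi(\sigma(w))$ for all $\chi\in\lambda(L_{t+1})$ and $w\in W_t$: write $\sigma(w)=\sum_cx_c\sigma(w_c)$ and take $\phi_c=x_c\chi$. Every channel of an element of $U_{t+1}$ is a sum of such vectors, so $U_{t+1}\subseteq W_{t+1}^{f_{t+1}}$.
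\end{proof}

\section{Implications on ReLU Models}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
The group has three orbits on pairs of positions: equal positions, distinct positions in one row, and positions in different rows. So each output entry of a first-layer map is a linear combination of the input entry, its row sum, the total sum and $1$, with coefficients independent of the position. All row sums of $\alpha$ and $\beta$ are zero. On these two inputs, the first layer and its activation therefore apply one function $f(x)=\sigma(sx+y)$ to every entry, and all $(s,y)$ occur. Put
\[
p=f(-2)+f(0),\qquad p'=2f(-1),\qquad q=f(0)+f(2),\qquad q'=2f(1).
\]
The row sums of $f(\alpha)$, followed by those of $f(\beta)$, form the vector
\[
z=(p+q,\ \ p'+q',\ \ p+q',\ \ p'+q).
\]
An equivariant affine map $\R^{2\times4}\to\R^2$ depends only on the row sums, and the final output is invariant. Hence the rest of the network is a symmetric function of the two row sums.

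For $\sigma=\ReLU$, the function $f$ has at most one kink, so it is affine on $[-2,0]$ or on $[0,2]$. In the first case $p=p'$, and the two pairs of row sums differ by a swap. In the second case $q=q'$, and they coincide. Thus $\alpha$ and $\beta$ are identified, that is, $(\alpha,\beta)$ lies in the left side of \eqref{eq:rec}.

The output layer of the twin architecture is spanned by the row $(1,1,-1,-1)$. Taking the row sums as second layer shows that $z\in U_2$. The choices $f(x)=\ReLU(x-1)$ and $f(x)=\ReLU(-x-1)$ give $z=(1,0,0,1)$ and $z=(1,0,1,0)$. So all parts of $\cL(U_2)$ are singletons, and by (R) the pair is not in the right side.

With two channels, use both of these choices and add the row sums. This gives $(2,0)$ for $\alpha$ and $(1,1)$ for $\beta$. Subtracting $1$, applying $\ReLU$ and summing gives the outputs $1$ and $0$.

Finally, let $\sigma$ be softplus and take $f=\sigma$. Strict convexity gives $p>p'$ and $q>q'$, so the first entry of $z$ exceeds the other three. The row $(1,1,-1,-1)$ is then not balanced on $\cL(z)$, and by (L) the inputs are not identified.
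\end{proof}

\end{document}
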